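# On the Maximal Error of the DEA Estimator of a Concave Frontier: A Gumbel Law without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Data envelopment analysis (DEA) estimates a production frontier by the lowest concave increasing function above the observed firms. Gijbels, Mammen, Park and Simar found its limit distribution at one point, for a single input and a smooth curved frontier. They left open the distribution of the maximal error and the construction of confidence bands. We treat the maximal error over a compact set of interior inputs, for any number of inputs and any continuous, concave, strictly increasing frontier. Near the frontier, the density is assumed to be bounded away from zero and infinity and Hölder continuous in the output. The error at each point is measured by the least mass cut off by a hyperplane through the estimated frontier point. On this scale the centered maximum converges to the Gumbel law if and only if a certain count of caps tends to infinity. This happens whenever the set contains a segment on which the frontier is not affine. No differentiability or curvature is needed, and we bound the error of the approximation. The centering is computed explicitly for smooth curved frontiers and, with one input, for piecewise linear ones. In the smooth case we obtain asymptotically exact simultaneous confidence bands.

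**AMS subject classification.** Primary 62G20; secondary 60D05, 60G70, 62G15.

**Key words.** Confidence band, convex hull, data envelopment analysis, floating body, frontier function, Gumbel distribution.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with a density $f$ on $\mathbb R^p\times\mathbb R$ that vanishes outside
$$\Psi=\{(x,y)\mid x\in D,\ y\le g(x)\},$$
where $D$ is convex and $g$ is concave and increasing. In productivity analysis, $X_i$ is the input vector of a firm, $Y_i$ is its output, and $g(X_i)-Y_i$ is its inefficiency. To assess many firms together, or to check a parametric form for $g$, one needs to control the estimation error at all inputs simultaneously.

The DEA estimator goes back to Farrell (1957) and Charnes, Cooper and Rhodes (1978). It can be written as
$$\hat g(x)=\inf\{\ell(x)\mid \ell \text{ affine with nonnegative slopes},\ \ell(X_i)\ge Y_i\text{ for all } i\}.$$
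Gijbels, Mammen, Park and Simar (1999) derived the limit law of $n^{2/3}(\hat g(x_0)-g(x_0))$ when $p=1$ and $g''(x_0)<0$. Jeong and Park (2006), Kneip, Simar and Wilson (2008), and Park, Jeong and Simar (2010) extended the pointwise theory to several inputs and outputs and to conical hulls, again for smooth frontiers. Gijbels et al. also asked for the limit law of the maximal error, and posed confidence bands for $g$ as an open problem.

In this paper we prove a uniform counterpart of their theorem, for any $p$ and with no smoothness assumption on $g$. The frontier may have kinks, flat pieces, or curvature concentrated on a Cantor set. For such frontiers the order of the pointwise error changes from place to place. We therefore replace the normalization of Gijbels et al. by one that is defined for every concave function and agrees asymptotically with a power of theirs in the smooth case. Under a density condition along the frontier, the normalized maximum then has a Gumbel limit exactly when a geometric count of caps diverges. For smooth curved frontiers this gives confidence bands with asymptotically exact coverage.

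The closest earlier work concerns the Hausdorff distance between a convex body and a random convex hull. Its order was studied by Dümbgen and Walther (1996) and Brunel (2019). For uniform samples in the plane, Bräker, Hsing and Bingham (1998) obtained Gumbel limits for smooth bodies and a different limit for polygons. An extension to higher dimensions, due to Calka and Yukich, is announced in Sonnleitner (2025), who treats points on the boundary of a smooth body by means of the coverage theory of Janson (1986). Our Theorem 2(i) is an analogue of these smooth results, with a non-uniform density and a weighted maximum.

For general convex bodies, the random hull is known to contain the floating body of level $C\log n/n$ with high probability; see Bárány and Dalla (1997), Vu (2005), and Bárány et al. (2020). Our Theorem 1 identifies, for frontiers, the limit law of the level at which this containment begins. Pardon (2011) proved central limit theorems for the area and the number of vertices in arbitrary planar bodies. We know of no earlier extreme value limit of comparable generality.

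Section 2 states the limit theorem, the explicit centerings and the confidence bands. The proofs are in Section 3.

## 2 The Main Results

### 2.1 Asymptotic distribution of the maximal error

We use two assumptions throughout.

**(A1)** $D\subset\mathbb R^p$ is compact and convex with nonempty interior. The function $g$ is continuous and concave on $D$, and strictly increasing in each input. The set $K$ is a nonempty compact subset of the interior of $D$.

**(A2)** There are a measurable function $w$ with $0<w_0\le w\le w_1<\infty$ on $D$, and constants $L,\varepsilon_0>0$ and $\nu\in(0,1]$, such that
$$|f(x,y)-w(x)|\le L\,(g(x)-y)^\nu\qquad\text{for } x\in D,\ 0\le g(x)-y\le\varepsilon_0 .$$

Thus $w(x)$ is the density at the frontier. It need not be continuous.

We call an affine function $\ell$ on $\mathbb R^p$ a *plane*. Its *section* and its *cap* are
$$S(\ell)=\{x\in D\mid g(x)\ge \ell(x)\},\qquad \Gamma(\ell)=\{(x,y)\in\Psi\mid y\ge\ell(x)\}.$$
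Let $\mu$ be the measure on $\Psi$ with density $n\,w(x)$. The *mass* of $\ell$ is
$$M(\ell)=\mu(\Gamma(\ell))=n\int_D w\,(g-\ell)_+\,dx .$$
For a thin cap this is essentially the expected number of firms above $\ell$. If $M(\ell)>0$, the *center* $\bar x(\ell)$ is the $w$-weighted centroid of $S(\ell)$. Define
$$A_n(x,y)=\min\{M(\ell)\mid \ell(x)=y\},\qquad T_n=\sup_{x\in K}A_n(x,\hat g(x)),\tag{2.1}$$
with $A_n(x,-\infty)=\infty$.

The function $A_n$ is a version of half-space depth. For fixed $x$, the map $e\mapsto A_n(x,g(x)-e)$ is strictly increasing on $[0,\infty)$, so (2.1) only rescales the error $e=g(x)-\hat g(x)$ at each point. Two examples with $p=1$ show how.

* At a smooth curved point, $A_n\sim\frac43\,n\,w(x)\,|g''(x)/2|^{-1/2}e^{3/2}$. This is $\frac43|Z|^{3/2}$, where $Z$ is the normalized error in Corollary 1 of Gijbels et al.
* Near a kink $x_0$ between two linear pieces, with constant $w$ and a drop $s$ in slope, $A_n=2nw\,e\,(e+s|x-x_0|)/s$ for small $e$.

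Let $N_n=N_n(K)$ be the largest number of planes with mass 1 and center in $K$ such that any two of their caps share mass at most $1/2$. Write $G(z)=\exp(-e^{-z})$.

**Theorem 1** *Assume (A1) and (A2). There are numbers $a_n\ge0$, determined by $n,D,g,w$ and $K$, such that for all sufficiently large $n$*
$$\sup_{z\in\mathbb R}\big|P\{T_n-a_n\le z\}-G(z)\big|\le C(1+a_n)^{-1/3},\qquad |a_n-\log N_n|\le C\log(2+a_n).\tag{2.2}$$
*The constant $C$ depends only on $p$ and $w_1/w_0$.*

**Corollary 1** *Assume (A1) and (A2). There are constants $a_n'$ such that $T_n-a_n'$ converges in distribution to $G$ if and only if $N_n\to\infty$. If $K$ contains a line segment on which $g$ is not affine, then $N_n\ge c\log n$ for some $c>0$ and all large $n$, so the Gumbel limit holds.*

When $K$ is a single point, $N_n$ stays bounded. This is the regime of the pointwise theorem of Gijbels et al., whose limit is indeed not Gumbel.

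**Remark 1** Monotonicity is used only to identify $\hat g$ on $K$ with the upper boundary of the convex hull of the sample. For the convex hull estimator, all results hold without it.

**Remark 2** Suppose the inputs range over a larger convex set on which $g$ is concave, and (A1) and (A2) hold only on a window $D$. Suppose also that no supporting plane of $g$ at a point of $K$ touches the graph over $\partial D$. Then all results remain true, with $M$ computed over $D$; see the end of Section 3.2. This covers the simulation models of Gijbels et al., in which $w$ is unbounded near the origin.

### 2.2 Explicit centering constants

For the smooth case we use the following assumption.

**(A3)** $K$ is convex with nonempty interior. In a neighborhood of $K$, the function $w$ is Hölder continuous, and $g$ is twice differentiable with $H=-\frac12\nabla^2g$ Hölder continuous and positive definite.

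Let $\kappa_p$ be the volume of the unit ball of $\mathbb R^p$, with $\kappa_0=1$. Put
$$B(x)=\Big\{\frac{\det H(x)}{w(x)^2}\Big\}^{1/(p+2)},\qquad I=\int_K wB\,dx,\qquad \Delta_n=\sup_{x\in K}\frac{g(x)-\hat g(x)}{B(x)},$$
$$v_p=\frac{2\kappa_p}{p+2},\qquad C_p=\kappa_p\,v_p^{\,p/(p+2)}\Big\{\frac{(p+2)\kappa_{p-1}}{2(p+1)\kappa_p}\Big\}^p,$$
$$a_n^*=\frac{p}{p+2}\log n+\frac{p(p+1)}{p+2}\log\Big(\frac{p\log n}{p+2}\Big)+\log(C_pI).\tag{2.3}$$

**Theorem 2** *Assume (A1) and (A2).*

*(i) Under (A3), $a_n=a_n^*+o(1)$ and, for every $z$,*
$$P\{n\,v_p\,\Delta_n^{(p+2)/2}-a_n^*\le z\}\to G(z).$$

*(ii) Let $p=1$, let $w$ be continuous, and let $g$ be piecewise linear with finitely many pieces. Let $K$ be an interval with $J\ge1$ kinks in its interior and none at its endpoints. Then*
$$a_n=\log\log n+\log\log\log n+\log(J/2)+o(1).$$

For $p=1$, $B$ is the function that governs the bias in Gijbels et al. Part (i) then says that
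$$\tfrac43\,n\Delta_n^{3/2}-\tfrac13\log n-\tfrac23\log\log n-\log I+\tfrac43\log2$$
converges in distribution to $G$.

### 2.3 Construction of confidence bands

Take $\delta=n^{-\gamma}$ with $0<\gamma<1/(p+2)$. Let $\omega$ be a twice continuously differentiable probability density supported in the unit ball. Define
$$\hat H(x)=-\frac1{2\delta^2}\int\hat g(x-\delta v)\,\nabla^2\omega(v)\,dv,\qquad 
\hat w(x)=\frac{\#\{i\mid\ |X_i-x|\le\delta,\ Y_i\ge\hat g(X_i)-\delta\}}{n\kappa_p\delta^{p+1}} .$$
Let $\hat B$, $\hat I$ and $\hat a_n$ be obtained from $B$, $I$ and $a_n^*$ by substituting these estimators. Under (A1)–(A3) they are well defined with probability tending to one.

**Theorem 3** *Assume (A1)–(A3). Let $0<\alpha<1$ and $z_{1-\alpha}=-\log(-\log(1-\alpha))$. Then*
$$P\Big\{\hat g(x)\le g(x)\le\hat g(x)+\hat B(x)\Big(\frac{\hat a_n+z_{1-\alpha}}{n\,v_p}\Big)^{2/(p+2)}\ \text{ for all }x\in K\Big\}\to1-\alpha .$$

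Unlike Theorem 1, the band requires smoothness, because the local scale must be estimated. Its guarantee is asymptotic, and we have not studied its finite sample performance.

## 3 Proofs

The letters $c,C$ denote positive constants that depend only on $p$ and $w_1/w_0$ and may change from line to line. In Sections 3.1 and 3.3, the same applies to the constants in $O(\cdot)$. Constants $c_*,C_*$ may depend on the whole model, but not on $n$.

The smooth case has a limiting Poisson model, but a general frontier has none. Instead we group the planes into small, nearly independent cells. A vertical translation of the Poisson points then shows that raising the level by $s$ multiplies the exceedance probability of every cell by almost exactly $e^{-s}$.

### 3.1 The geometry of caps

For a plane $\ell$ of positive mass, write $S=S(\ell)$, $M=M(\ell)$ and $u=g-\ell$. Let
$$h=h(\ell)=\max_Du=u(x^*),\qquad W=W(\ell)=n\int_Sw .$$
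We call $h$ the *height* of $\ell$. For affine $\varphi$, put $\|\varphi\|=\max_S|\varphi|$. Primes refer to a second plane $\ell'$.

Contracting towards $x^*$ and using concavity gives
$$\operatorname{vol}S(\ell+\xi')\ge\Big(\frac{h-\xi'}{h-\xi}\Big)^p\operatorname{vol}S(\ell+\xi),\qquad \xi<\xi'<h.\tag{3.1}$$
Since $M=\int_0^hW(\ell+\xi)\,d\xi$, it follows that, for $|\xi|\le h/2$,
$$chW\le M\le hW,\qquad |W(\ell-\xi)-W|\le C|\xi|W/h,\qquad |M(\ell-\xi)-M-\xi W|\le C\xi^2W/h.\tag{3.2}$$

For nonzero affine $\varphi$ and $\theta>0$,
$$\operatorname{vol}\{x\in S\mid\ |\varphi(x)|\le\theta\|\varphi\|\}\le C\theta\operatorname{vol}S.\tag{3.3}$$
Indeed, if the oscillation of $\varphi$ on $S$ is less than $\|\varphi\|/2$, then $|\varphi|>\|\varphi\|/2$ on $S$. Otherwise, note that $S$ contains the two cones joining any level set of $\varphi$ to its maximum and minimum points. Hence the density of $\varphi$ under the uniform law on $S$ is at most $2p/\|\varphi\|$.

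Put $d_\ell=2h-u$, so that $\min_Dd_\ell=h$ and $S=\{d_\ell\le2h\}$. Then
$$|\varphi|\le2\|\varphi\|\,d_\ell/h\quad\text{on }D.\tag{3.4}$$
This is clear on $S$. A point $x\in D\setminus S$ equals $x^*+\lambda(z-x^*)$ with $u(z)=0$ and $\lambda\ge1$. There $d_\ell(x)\ge(1+\lambda)h$ and $|\varphi(x)|\le(2\lambda-1)\|\varphi\|$.

We compare planes of positive mass in the metric
$$\rho(\ell,\ell')=\max_D|\log(d_\ell/d_{\ell'})|,$$
an instance of the metric of Thompson (1963). The next lemma plays the role of the cap covering estimates of Bárány and Larman (1988). See Abdelkader and Mount (2018) for a related metric view of such estimates.

**Lemma 1** *Write $\rho=\rho(\ell,\ell')$.*

*(a) If $\rho\le1$, then $\Gamma(\ell+C\rho h)\subset\Gamma(\ell')\subset\Gamma(\ell-C\rho h)$. If $\|\ell'-\ell\|\le h/12$, then $\rho\le12\|\ell'-\ell\|/h$.*

*(b) An $\varepsilon$-separated set in a $\rho$-ball of radius $R$ has at most $\{1+2e^R(e^R-1)/\varepsilon\}^{p+1}$ elements.*

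*(c) $\mu(\Gamma(\ell)\,\triangle\,\Gamma(\ell'))\ge cM\min(\rho,1)$.*

*(d) If $\mu(\Gamma(\ell)\cap\Gamma(\ell'))\ge\theta\max(M,M')$, then $\rho\le2\log(C/\theta)$.*

*(e) If $\ell'\le\ell$ at the point $\bar x(\ell)$, then $M'\ge M$ and $\rho\le2\log(CM'/M)$.*

*Proof.* Put $\varphi=\ell'-\ell$, so that $d_{\ell'}-d_\ell=\varphi+2(h'-h)$.

(a) If $\rho\le1$, then $|h'-h|\le C\rho h$ and $|d_{\ell'}-d_\ell|\le C\rho d_\ell$. Also $d_\ell\le Ch$ on $S\cup S'$. So $|\varphi|\le C\rho h$ there, which gives the inclusions.

Now let $\theta=\|\varphi\|/h\le1/12$. By (3.4), $|\varphi|\le2\theta d_\ell$. Since $g-\ell'=2h-d_\ell-\varphi$, we get $|h'-h|\le2\theta h$. Thus $|d_{\ell'}-d_\ell|\le6\theta d_\ell$ and $\rho\le12\theta$.

(b) Let $\ell$ be the center of the ball. Give the $(p+1)$-dimensional space of affine functions the norm $\max_D|\cdot|/d_\ell$. For $\ell'$ in the separated set, the affine functions $d_{\ell'}-d_\ell$ have norm at most $e^R-1$ and are $\varepsilon e^{-R}$-separated. Now compare volumes.

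(c) By (3.1) and (3.3), both $u\ge h/2$ and $|\varphi|\ge c\|\varphi\|$ hold on a fraction at least $c$ of $S$. On that set, $|u_+-(u-\varphi)_+|\ge\min(|\varphi|,h/2)$. So the symmetric difference has mass at least $cW\min(\|\varphi\|,h)$. Apply (3.2) and (a).

(d) The common mass is at most $nw_1\min(h,h')\operatorname{vol}(S\cap S')$. By (3.2), this gives $\operatorname{vol}(S\cap S')\ge c\theta\operatorname{vol}S$ and $h'\le Ch/\theta$. On $S\cap S'$ we have $|\varphi|\le\max(h,h')$, so (3.3) yields $\|\varphi\|\le Ch/\theta^2$. By (3.4), $d_{\ell'}\le C\theta^{-2}d_\ell$. The reverse bound follows by symmetry.

(e) Integrating $(u-\varphi)_+\ge(u-\varphi)1_S$ gives $M'\ge M-W\varphi(\bar x(\ell))\ge M$. The weighted mean of $\varphi$ on $S$ is nonpositive, so (3.3) gives
$$\int_Sw\varphi_-\ge\tfrac12\int_Sw|\varphi|\ge c\|\varphi\|\int_Sw .$$
Hence $\varphi\le0$ on a fraction at least $c$ of $S$. By (3.1), $u\ge c'h$ on at least half of that set, for a suitable constant $c'>0$. So the two caps share mass at least $cM$, and (d) applies. ∎

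We shall use the following consequence of (a) and (3.2), which we call *rounding*. Let $m\ge1$ and $M(\ell)\le Cm$. Then the caps of all planes within distance $1/m$ of $\ell$ contain one common subset of $\Gamma(\ell)$ of mass at least $M(\ell)-C$.

Next we record some properties of $A_n$. Let $x$ be interior to $D$ and let $y<g(x)$. The function $M$ is convex, and it tends to infinity with the slope among planes with $\ell(x)=y$. So the minimum in (2.1) is attained. Since $\{g=\ell\}$ is a null set, we may differentiate in the slope, and a minimizer has center $x$. Conversely, by Lemma 1(e), every plane with center $x$ is a minimizer at $(x,\ell(x))$.

The function $A_n(x,\cdot)$ is convex, positive below $g(x)$, and zero from $g(x)$ on. For $\tau>0$, the solution $y$ of $A_n(x,y)=\tau$ is therefore unique, and equals
$$g_\tau(x)=\inf\{\ell(x)\mid M(\ell)\le\tau\}.$$
This is a weighted version of the floating body of Bárány and Larman (1988) and Schütt and Werner (1990). It is concave, hence continuous, on the interior of $D$. Consequently $A_n$ is jointly continuous there.

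Put
$$\sigma(\ell)=\max_{x\in K}A_n(x,\ell(x)).$$
Then $\sigma(\ell)\le M(\ell)$, with equality if $\bar x(\ell)\in K$. The function $\xi\mapsto\sigma(\ell-\xi)$ is convex. For $b\in\mathbb R^p$, let $k_b^\tau$ be the lowest plane of slope $b$ that is at least $g_\tau$ on $K$. It depends continuously on $b$, and $\sigma(k_b^\tau)=\tau$.

### 3.2 Reduction to a Poisson process

Let $\eta$ be a Poisson process on $\Psi$ with intensity $\mu$. Let $\hat g_\eta$ be the infimum of the planes having no point of $\eta$ above them, and put
$$T=T(K)=\max_{x\in K}A_n(x,\hat g_\eta(x)).$$
Call a plane *empty* if its cap contains no point of $\eta$. This has probability $e^{-M(\ell)}$. Every cap contains finitely many points, so emptiness is an open condition, and
$$T>\tau\iff k_b^\tau\text{ is empty for some }b.\tag{3.5}$$
Openness also reduces all unions over slopes below to countable unions.

**Lemma 2** *There is a constant $\tau_0\ge2$, depending only on $p$ and $w_1/w_0$, such that the following hold for $m\ge\tau\ge\tau_0$.*

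*(a) A $(1/m)$-separated set of planes $k_b^\tau$ of mass at most $m$ has at most $N_nm^C$ elements.*

*(b) $P\{\text{some }k_b^\tau\text{ of mass at least }m\text{ is empty}\}\le N_nm^Ce^{-m}$. In particular, $P\{T>\tau\}\le N_n\tau^Ce^{-\tau}$.*

*(c) If $P\{T\le\tau\}\ge1/3$, then $N_n\le\tau^Ce^\tau$.*

*Proof.* Let $\mathcal T_\tau$ be the set of planes of mass $\tau$ with center in $K$. Let $N(\tau)$ be the largest size of a 1-separated subset of $\mathcal T_\tau$. It is finite, because the functions $d_\ell$, $\ell\in\mathcal T_\tau$, are uniformly bounded away from zero and infinity. By Lemma 1(a), (b) and (d),
$$cN_n\le N(1)\le CN_n .$$

(a) The plane $k_b^\tau$ equals $g_\tau$ at some $x\in K$. At $x$ it therefore lies below a plane of $\mathcal T_1$ with center $x$. By Lemma 1(e), the distance between these two planes is at most $2\log(Cm)$. Apply Lemma 1(b).

(b) Consider the planes $k_b^\tau$ with mass in $[m+j,m+j+1]$, and take a maximal $1/(m+j+1)$-separated subset. By (a) and rounding, the probability that one of these planes is empty is at most $N_n(m+j)^Ce^{-m-j}$. Sum over $j\ge0$.

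(c) By Lemma 1(e), every plane of $\mathcal T_1$ is within $2\log(C\tau)$ of $\mathcal T_\tau$. So $N_n\le\tau^CN(\tau)$. Let $Z$ count the empty planes in a largest 1-separated subset of $\mathcal T_\tau$. Then $EZ=N(\tau)e^{-\tau}$, and $Z=0$ when $T\le\tau$.

Two caps sharing mass at most $1/100$ contribute a covariance of at most $e^{-2\tau}/50$. By Lemma 1(d) and (b), each cap shares more than that with at most $\tau^C$ others. By Lemma 1(c), such a pair is empty with probability at most $e^{-\tau-c\tau}$. Thus $\operatorname{Var}Z\le2EZ+(EZ)^2/50$ if $\tau_0$ is large. Chebyshev's inequality now gives $EZ\le7$. ∎

Call a plane *relevant* if it is at most $g$ at some point of $K$. Let $\delta_n=n^{-1/(p+2)}$, and let $\Pi_n$ be the layer $\{(x,y)\in\Psi\mid y\ge g(x)-\delta_n\}$.

**Lemma 3** *(a) For fixed $\beta$ and large $n$, every relevant plane with $\mu(\Gamma(\ell)\cap\Pi_n)\le\beta\log n$ has a bounded slope with positive components. Its height is at most $C_*(\log n/n)^{1/(p+1)}<\delta_n$.*

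*(b) There are $\beta,\epsilon>0$ and a coupling of the sample with $\eta$ such that $P\{T_n=T\le\beta\log n\}\ge1-n^{-\epsilon}$ for large $n$.*

*Proof.* (a) Let $\ell(x)\le g(x)$ with $x\in K$, and let $\varrho>0$ be the distance from $K$ to $\partial D$. If the slope $b$ is large enough, then $g-\ell\ge1$ on the ball of radius $\varrho/4$ about $x-\varrho b/(2|b|)$. The mass in $\Pi_n$ is then at least $c_*n\delta_n$, which is impossible. So $b$ is bounded, and $g-\ell\ge-C_*$ on $D$.

By concavity, $g-\ell\ge h/2$ on a homothetic copy of $D$ with ratio $h/\{2(h+C_*)\}$. The mass in $\Pi_n$ is thus at least $c_*n\min(h,\delta_n)^{p+1}$, which gives the bound on $h$. Finally, for the coordinate vectors $e_j$,
$$\varrho b_j\ge g(x+\varrho e_j)-g(x)-h\ge c_*-h>0 .$$

(b) Let $n_-\le n_+$ be the values of a unit rate Poisson counting process at the times $n\mp n^{2/3}$, independent of the observations. Then $n_-\le n\le n_+$ except with probability $O(n^{-1/3})$. Put $\varepsilon_n=C_*(\delta_n^\nu+n^{-1/3})$.

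By (A2), we can thin the first $n_-$ observations in $\Pi_n$ to a Poisson process $\eta_-$ of intensity $(1-\varepsilon_n)\mu$ on $\Pi_n$. We can also add independent points to the first $n_+$ observations in $\Pi_n$ to get a Poisson process $\eta_+$ of intensity $(1+\varepsilon_n)\mu$. The difference $\eta_+\setminus\eta_-$ is independent of $\eta_-$. Obtain $\eta$ from $\eta_-$ by adding each point of this difference with probability $1/2$, and adding an independent Poisson process below $\Pi_n$.

We now use the $\varepsilon$-net theorem of Haussler and Welzl (1987). For $m$ i.i.d. points in $\mathbb R^{p+1}$ and $\varepsilon m\ge8$, the probability that some open half-space of probability greater than $\varepsilon$ contains none of them is at most $Cm^{p+2}2^{-\varepsilon m/2}$. Condition on the size of $\eta_-$ and take $\beta$ large. Then, with probability $1-O(1/n)$, every relevant plane with no point of $\eta_-$ above it satisfies the hypothesis of (a). Such a plane has positive slopes, its cap lies in $\Pi_n$, and its mass is at most $\beta\log n$.

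Let $T_\pm$ be the supremum of $\sigma$ over the relevant planes with no point of $\eta_\pm$ above them. On the events just described, both $T_n$ and $T$ lie in $[T_+,T_-]$, and $T_-\le\beta\log n$. Given $\eta_-$, any fixed plane admissible for $T_-$ remains admissible for $T_+$, except with probability at most $2\varepsilon_n\beta\log n$. Taking planes that approach the supremum shows that $T_+=T_-$, except with that probability. ∎

In the situation of Remark 2, compactness shows that relevant planes of bounded slope and small height lie strictly above $g$ on $\partial D$. By concavity they lie above $g$ outside $D$ too. Observations outside $D$ therefore do not affect the proof of Lemma 3, and the remark follows.

### 3.3 Proof of Theorem 1

Define
$$a=a_n=\inf\{\tau\ge0\mid P(T\le\tau)\ge e^{-1}\}.$$
Apply Lemma 2(c) at $\tau=\max(a,\tau_0)$ and, if $a\ge\tau_0+1$, Lemma 2(b) at $\tau=a-1$. Since $N_n\ge1$, this gives the second inequality in (2.2).

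By Lemma 3, $a\le\beta\log n$, and it suffices to prove the first inequality for $T$. We may assume that $a$ exceeds a large constant, since the inequality is otherwise trivial. Put
$$t=a-\log a,\qquad q=\sqrt{(\log t)/t},\qquad k_b=k_b^t,\qquad \mathcal B=\{b\mid M(k_b)<t+r_0\log t\}.$$
We have $N_n\le t^Ce^t$. By Lemma 2(b), we can choose the constant $r_0\ge3$ so that
$$P\{k_b\text{ is empty for some }b\notin\mathcal B\}\le1/t.\tag{3.6}$$
Throughout, $0\le s\le2\log a$. Write $k_b^{t+s}=k_b-\zeta_b(s)$.

**Step 1: the effect of raising the level.** We claim that
$$\zeta_b(s)\,W(k_b)=s\,(1+O(q)),\qquad b\in\mathcal B.\tag{3.7}$$
Let $h,W$ refer to $k_b$, and put $\psi(\xi)=\sigma(k_b-\xi)$. This function is convex, $\psi(0)=t$, and $\psi(\xi)\le M(k_b-\xi)$. Since $\log t=q^2t\le q^2hW$, (3.2) gives
$$\psi(\pm qh)\le t\pm qhW+Cq^2hW .$$
By convexity, $(\psi(\xi)-t)/\xi=W(1+O(q))$ for $0<\xi\le qh$. As $qhW\ge qt$ is much larger than $s$, the solution $\zeta_b(s)$ of $\psi(\xi)=t+s$ lies in $[0,qh]$. This proves (3.7). In particular, $\zeta_b(s)\le Cq^2h$.

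**Step 2: separated cells.** Write $\rho(b,b')=\rho(k_b,k_{b'})$. Let $b_1,b_2,\dots$ be a maximal $q$-separated subset of $\mathcal B$. By Lemma 2(a), it has at most $t^Ce^t$ elements. Put $r=r_1q^2$, where the constant $r_1$ will be chosen in Step 3. For $U\in[q,2q]$, define
$$Q_j=\{b\in\mathcal B\mid\rho(b,b_j)<U-r,\ \ \rho(b,b_i)>U+r\text{ for all }i<j\}.$$
Different cells are at distance at least $2r$. We shall choose $U$ by averaging, as in the random partitions of Călinescu, Karloff and Rabani (2005).

A slope $b\in\mathcal B$ belongs to some cell unless $|\rho(b,b_i)-U|\le r$ for some $i$. By Lemma 1(b), at most $C$ of the $b_i$ are within $3q$ of $b$. So, for uniform $U$, a given slope is missed with probability $O(r/q)=O(q)$.

Let $E_j(s)$ be the event that $k_b^{t+s}$ is empty for some $b\in Q_j$. By (3.5), each $E_j(s)$ implies $T>t+s$. Conversely, if $T>t+s$ and the event in (3.6) does not occur, then $k_b^{t+s}$ is empty for some $b\in\mathcal B$. That slope lies in a cell for all but a fraction $O(q)$ of the values of $U$.

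By Fubini's theorem and Markov's inequality, given any three values of $s$ and any finite measure $\pi$ on $\mathcal B$, we can therefore fix $U$ so that, for these three values,
$$P\{T>t+s\}=P\Big(\bigcup_jE_j(s)\Big)+O(q),\qquad \pi\Big(\bigcup_jQ_j\Big)\ge(1-Cq)\,\pi(\mathcal B).\tag{3.8}$$
The measure $\pi$ is needed only for Theorem 2.

**Step 3: the cells are almost independent.** Write $E_j=E_j(s)$ and $P_j=P(E_j)$. Each cell has a $(1/t)$-net of at most $t^C$ points, and $E_j(s)\subset E_j(0)$. Rounding gives $P_j\le t^Ce^{-t}$, and hence $\sum_jP_j\le t^C$.

The events $E_j$ are decreasing in $\eta$. Decreasing bounded functions of a Poisson process are nonnegatively correlated (Last and Penrose, 2018, Theorem 20.4). This yields an inequality of the type used by Newman (1980):
$$0\le P\Big(\bigcap_jE_j^c\Big)-\prod_j(1-P_j)\le\sum_{i<j}\operatorname{Cov}(1_{E_i},1_{E_j}).\tag{3.9}$$
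To see it, use induction on $j$. If $F=\bigcup_{i<j}E_i$, then both $1_F$ and $\sum_{i<j}1_{E_i}-1_F$ are decreasing. So $\operatorname{Cov}(1_{E_j},1_F)$ lies between $0$ and $\sum_{i<j}\operatorname{Cov}(1_{E_i},1_{E_j})$.

Let $h_j,W_j$ refer to $k_{b_j}$. By Lemma 1(a) and Step 1, $E_j$ depends only on the points in
$$\Gamma_j=\Gamma(k_{b_j}-h_j/20),$$
whose mass lies between $t$ and $Ct$. We split the pairs $(i,j)$ into two classes, using a large constant $r_2$.

Suppose first that $\mu(\Gamma_i\cap\Gamma_j)\le t^{-r_2}$. Let $E_j'$ be the event that $E_j$ occurs after the points in $\Gamma_i\cap\Gamma_j$ are deleted. It contains $E_j$ and is independent of $E_i$. Also $P_j\ge P(E_j')\exp(-t^{-r_2})$. Hence the covariance is at most $2t^{-r_2}P_iP_j$. We choose $r_2$ so that these pairs contribute at most $1/t$ to (3.9).

For the other pairs, Lemma 1(d) gives $\rho(b_i,b_j)\le C\log t$. By Lemma 1(b), there are at most $t^Ce^t$ such pairs. For $b\in Q_i$ and $b'\in Q_j$, Lemma 1(c) shows that $\Gamma(k_b)\cup\Gamma(k_{b'})$ has mass at least $t+ctr$. Rounding in both cells gives
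$$P(E_i\cap E_j)\le t^Ce^{-t-ctr}=t^{C-cr_1}e^{-t}.$$
None of these exponents $C,c$ depends on $r_1$. We choose $r_1$ so that these pairs also contribute at most $1/t$.

Finally, $\sum_jP_j^2\le t^Ce^{-t}$. With $\Lambda(s)=\sum_jP(E_j(s))$, we conclude that, for the three chosen values of $s$,
$$P\{T\le t+s\}=e^{-\Lambda(s)}+O(q).\tag{3.10}$$

**Step 4: translation.** Fix $j$. For $0\le\xi\le Cq^2h_j$, let $F(\xi)$ be the event that $k_b-\xi$ is empty for some $b\in Q_j$. By Lemma 1(a), the sets $S^-=S(k_{b_j}+Cqh_j)$ and $S^+=S(k_{b_j}-Cqh_j)$ satisfy
$$S^-\subset S(k_b)\subset S(k_b-\xi)\subset S^+,\qquad b\in Q_j .$$
By (3.2), $W^\pm=n\int_{S^\pm}w$ equals $W_j(1+O(q))$. We claim that
$$e^{-\xi W^+}P(F(0))\le P(F(\xi))\le e^{-\xi W^-}P(F(0)).\tag{3.11}$$

For $S\subset D$, consider the top layer $\{x\in S,\ g(x)-\xi<y\le g(x)\}$. Form $\eta^S$ by deleting the points of this layer and raising all other points over $S$ by $\xi$. The density of $\mu$ does not depend on $y$. Hence $\eta^S$ has the same law as $\eta$, and it is independent of the deleted points. The layer contains no point with probability $\exp(-\xi n\int_Sw)$.

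If $k_b-\xi$ is empty for $\eta$, then the layer over $S^-$ contains no point and $k_b$ is empty for $\eta^{S^-}$. This proves the upper bound. If the layer over $S^+$ contains no point and $k_b$ is empty for $\eta^{S^+}$, then $k_b-\xi$ is empty for $\eta$, because $g<k_b-\xi$ outside $S^+$. This proves the lower bound.

By (3.7), the event $E_j(s)$ lies between the two events $F(s(1\pm Cq)/W_j)$. Applying (3.11) and summing over $j$ gives
$$\Lambda(s)=\Lambda(0)\exp\{-s+O(q\log t)\}.\tag{3.12}$$

**Step 5: conclusion.** Let $|z|\le\log a$. Take as the three values of $s$ the numbers $\log a-q$, $\log a$ and $\log a+z$. Since $G$ is Lipschitz, (3.10) and (3.12) give
$$P\{T\le t+s\}=G(s-\log\Lambda(0))+O(q\log t).$$
By the definition of $a$, the left side is at most $G(0)$ for the first value and at least $G(0)$ for the second. Hence
$$\log\Lambda(0)=\log a+O(q\log t).\tag{3.13}$$
The third value now gives $P\{T\le a+z\}=G(z)+O(q\log t)$.

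The range $|z|>\log a$ follows by monotonicity, since $G(-\log a)$ and $1-G(\log a)$ are both at most $1/a$. As $q\log t\le Ca^{-1/3}$, the theorem is proved. ∎

### 3.4 Proof of Corollary 1

If $N_n\to\infty$, then $a_n\to\infty$ and (2.2) applies. If $N_n$ is bounded along a subsequence, then Lemmas 2(b) and 3 show that $T_n\ge0$ is tight along it. Convergence of $T_n-a_n'$ would force $a_n'$ to be bounded there. The limit would then be bounded below, and $G$ is not.

Now let $g$ be non-affine on $[x',x'']\subset K$. For each $x$ on this segment, choose $\ell_x\in\mathcal T_1$ with center $x$. Then $\ell_x(x)<g_{1/2}(x)$. So, for $\tilde x$ near $x$, both $\ell_x$ and $\ell_{\tilde x}$ lie below $g_{1/2}$ at $\tilde x$. Comparing them with a plane of mass $1/2$ and center $\tilde x$, Lemma 1(e) gives $\rho(\ell_x,\ell_{\tilde x})\le C$.

By connectedness, $\ell_{x'}$ and $\ell_{x''}$ are joined by a finite chain in $\mathcal T_1$ with steps of length at most $C$. Hence $N(1)\ge c\,\rho(\ell_{x'},\ell_{x''})$.

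We have $\ell_{x'}(x')\le g(x')$ and $\ell_{x'}\ge g-h(\ell_{x'})$. Evaluating the second inequality at the midpoint gives
$$d_{\ell_{x'}}(x'')\ge2g\big(\tfrac12(x'+x'')\big)-g(x')-g(x'')>0 .$$
On the other hand, Lemma 3(a) gives $d_{\ell_{x''}}(x'')\le2h(\ell_{x''})\le C_*(\log n/n)^{1/(p+1)}$. Thus $\rho(\ell_{x'},\ell_{x''})\ge c_*\log n$. ∎

### 3.5 Proof of Theorem 2

As is usual in coverage problems, we identify the centering by counting local maxima; compare Janson (1986).

A *facet* is a plane through $p+1$ points of $\eta$ with no point above it. Its *simplex* is the convex hull of the inputs of these points. Almost surely, the graph of $\hat g_\eta$ over the interior of $D$ is made up of facets over their simplices.

For $0\le\theta\le1$, call a facet $\ell$ *$\theta$-central* if its simplex contains $\bar x(\ell)+\theta(S(\ell)-S(\ell))$. Let $Z_\theta(z)$ count the $\theta$-central facets with center in $K$ and mass in $(a+z,\,a+\log a]$.

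**Lemma 4** *Suppose that $a_n\to\infty$ and $P\{T(\partial K)>a_n\}\to0$. Suppose also that, for all fixed $z\ge0$ and small $\theta\ge0$,*
$$EZ_\theta(z)=(\chi(\theta)+o(1))\,\lambda_ne^{-z},$$
*where $\chi(\theta)\to\chi(0)=1$ as $\theta\downarrow0$. Then $\lambda_n\to1$.*

*Proof.* Suppose that $m=T$ lies in $(a+z,a+\log a]$ and that $T(\partial K)\le a$. Then $\hat g_\eta\ge g_m$ on $K$, with equality at an interior point $x_0$. Let $\ell$ be a facet whose simplex contains $x_0$. It supports the concave function $g_m$ near $x_0$, and hence throughout the interior of $D$. Therefore
$$M(\ell)=A_n\big(\bar x(\ell),\ell(\bar x(\ell))\big)\le m=A_n(x_0,\ell(x_0))\le M(\ell).$$
So $\ell$ is a minimizer at $x_0$, its center is $x_0$, and $Z_0(z)\ge1$. By Section 3.3, $\liminf\lambda_n\ge e^z(1-G(z))$. Letting $z\to\infty$ gives $\liminf\lambda_n\ge1$.

For the upper bound, fix a small $\theta>0$. A facet $\ell$ counted by $Z_\theta(0)$ has $\sigma(\ell)=M(\ell)$. So it equals $k_b^{t+s}$ for its slope $b$ and some $s\in(\log a,2\log a]$. It follows that $b\in\mathcal B$ and that $k_b^a$ is empty. By Step 1, $\rho(\ell,k_b)\le Cq^2$.

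We show that, for large $n$, each cell contains the slope of at most one such facet. Two of them, $\ell$ and $\ell'$, would be at distance $O(q)$. The function $\varphi=\ell'-\ell$ is nonnegative on the simplex of $\ell$. So $\varphi(\bar x(\ell))$ is at least $\theta$ times the oscillation of $\varphi$ on $S(\ell)$, which gives
$$\varphi(\bar x(\ell))\ge\theta\|\varphi\|/2 .$$
In the same way, $\varphi(\bar x(\ell'))\le0$. But these two values are the weighted means of $\varphi$ over $S(\ell)$ and $S(\ell')$. By Lemma 1(a), (3.2) and (3.4), they differ by at most $Cq\|\varphi\|$. Hence $\varphi=0$.

In (3.8), take for $\pi$ the intensity measure of the slopes of these facets. Then (3.12) and (3.13) give
$$(1-Cq)\,EZ_\theta(0)\le\Lambda(\log a)\to1 .$$
So $\limsup\lambda_n\le1/\chi(\theta)$. Let $\theta\downarrow0$. ∎

We compute $EZ_\theta(z)$ by the multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4). Replace the $p+1$ outputs by the intercept and slope of the plane through the points. The Jacobian is $p!$ times the volume of the simplex. Then replace the intercept by the mass $m$, which contributes a factor $1/W$. This gives
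$$EZ_\theta(z)=\int_{a+z}^{a+\log a}e^{-m}\int F_\theta(\ell_{b,m})\,1\{\bar x(\ell_{b,m})\in K\}\,db\,dm,\tag{3.14}$$
where $\ell_{b,m}$ is the plane of slope $b$ and mass $m$, and
$$F_\theta(\ell)=\frac{n^{p+1}}{(p+1)W}\int_{S^{p+1}}\operatorname{vol}[x_0,\dots,x_p]\ 1\{\theta\text{-central}\}\prod_{i=0}^pw(x_i)\,dx_i .$$

Put $V=\operatorname{vol}S$. We always have $F_\theta\le W^pV$. Suppose that $S$ lies between the $(1\pm o(1))$-dilates of an ellipsoid, and that $w$ is constant on $S$ up to a factor $1+o(1)$. Then affine invariance and dominated convergence give
$$F_\theta(\ell)=(\chi(\theta)+o(1))\,\frac{\gamma_p}{p+1}\,W^pV,\tag{3.15}$$
with $\chi$ as required in Lemma 4. Here
$$\gamma_p=\kappa_p^{-1}E\big(\operatorname{vol}[U_0,\dots,U_p]\,1\{0\in[U_0,\dots,U_p]\}\big),$$
for independent uniform points $U_i$ in the unit ball.

To evaluate $\gamma_p$, we use the sign argument of Wendel (1962). Exactly two of the $2^{p+1}$ sign changes of the $U_i$ put the origin in the simplex. Its volume is then $\sum_i|\det(U_j:j\ne i)|/p!$, which does not depend on the signs. By Vitale (1991), $E|\det(U_1,\dots,U_p)|/p!$ is the volume of the convex body with support function $v\mapsto E(v\cdot U_1)_+$. This body is a ball of radius $\kappa_{p-1}/\{(p+1)\kappa_p\}$. Hence
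$$\gamma_p=2^{-p}(p+1)\Big\{\frac{\kappa_{p-1}}{(p+1)\kappa_p}\Big\}^p .$$

**Proof of (i).** Decrease $\nu$ so that it is also a Hölder exponent in (A3). Consider relevant planes with $0<M\le C_*\log n$. Their heights tend to zero uniformly, by Lemma 3(a). Strong concavity near $K$ then gives $\operatorname{diam}S\le C_*\sqrt h$. The slope is $b=\nabla g(x^*)$, and near $S$
$$g(x)-\ell(x)=h-(x-x^*)^TH(x^*)(x-x^*)\,(1+O(h^{\nu/2})).$$
So (3.15) applies, and $\bar x(\ell)=x^*+O(h^{(1+\nu)/2})$. Up to factors $1+O(h^{\nu/2})$, and with $H,B$ evaluated at $x^*$,
$$V=\frac{\kappa_ph^{p/2}}{\sqrt{\det H}},\qquad M=\frac{2hW}{p+2}=n\,v_p\,(h/B)^{(p+2)/2}.\tag{3.16}$$

Apply this to a minimizing plane in (2.1). Its center is $x$, so $g(x)-\ell(x)=h(1+O(h^{\nu/2}))$. For some $\epsilon>0$ we obtain, on the event $\{T_n\le\beta\log n\}$,
$$T_n=n\,v_p\,\Delta_n^{(p+2)/2}(1+O(n^{-\epsilon})).\tag{3.17}$$
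It remains to show that $a_n=a_n^*+o(1)$.

Planes of mass 1 centered in $K$ have heights of order $n^{-2/(p+2)}$. Their caps are disjoint if their centers are more than $C_*n^{-1/(p+2)}$ apart. If their centers are less than $c_*n^{-1/(p+2)}$ apart, the expansion above and Lemma 1(a) put them at distance less than 1. Thus
$$N_n(K)\ge c_*n^{p/(p+2)},\qquad N_n(\partial K)\le C_*n^{(p-1)/(p+2)} .$$
So $a_n\to\infty$. Lemma 2(b) applied to $\partial K$, together with (2.2), gives
$$P\{T(\partial K)>a_n\}\le a_n^C\,N_n(\partial K)/N_n(K)\to0 .$$

In (3.14), substitute $b=\nabla g(x^*)$, with Jacobian $2^p\det H$. By (3.16) and the identity $\sqrt{\det H}=wB^{(p+2)/2}$,
$$W^pV\,2^p\det H=(p+2)^p\kappa_p\,(nv_p)^{p/(p+2)}\,m^{p(p+1)/(p+2)}\,wB\,(1+o(1)),$$
uniformly over the range of integration. Since $\partial K$ is a null set, the hypotheses of Lemma 4 hold with
$$\lambda_n=C_p\,I\,n^{p/(p+2)}\,a_n^{p(p+1)/(p+2)}\,e^{-a_n}.$$
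Taking logarithms in $\lambda_n\to1$ first gives $a_n\sim p\log n/(p+2)$, and then $a_n=a_n^*+o(1)$. Theorem 1 and (3.17) complete the proof of (i).

**Proof of (ii).** By Corollary 1, $a_n\to\infty$. Since $\partial K$ has two points, Lemma 1(e) gives $N_n(\partial K)\le C$. So $P\{T(\partial K)>a_n\}\to0$.

In (3.14) we have $m=O(\log n)$. Put $\varepsilon=m\sqrt{\log n}/n$. The slopes within $\varepsilon$ of the slope of some piece of $g$ contribute $O(m\sqrt{\log n})$ to the inner integral, because $WV\le C_*n$.

For every other slope, $|(g-\ell)'|\ge\varepsilon$ almost everywhere. Thus $m\ge c_*n\varepsilon V^2$, and $V\to0$ uniformly. The section is then a short interval at a kink or at an endpoint of $D$. Its center belongs to $K$ exactly when it surrounds one of the $J$ kinks in $K$.

At a kink with slopes $b_1>b_2$, the cap is a triangle, and
$$WV=\frac{2m(b_1-b_2)}{(b_1-b)(b-b_2)}\,(1+o(1)).$$
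The integral of this over $b_2+\varepsilon<b<b_1-\varepsilon$ is $(4+o(1))\,m\log n$. Since $\gamma_1/2=1/8$, Lemma 4 applies with
$$\lambda_n=(J/2)\,a_n\,e^{-a_n}\log n .$$
Taking logarithms in $\lambda_n\to1$ proves (ii). ∎

### 3.6 Proof of Theorem 3

Apply Lemma 3 and (3.17) to a slightly larger convex set containing a neighborhood of $K$. With probability tending to one, on that set,
$$0\le g-\hat g\le e_n:=C_*(\log n/n)^{2/(p+2)} .$$
If $\hat g$ is replaced by $g$ in the definition of $\hat H$, the result is a local average of $H$. Therefore
$$\sup_K|\hat H-H|=O_P(\delta^\nu+e_n/\delta^2).$$

Choose a set of polynomially many points such that every $x\in K$ is within $\delta^2$ of one of them, say $x'$. The count defining $\hat w(x)$ lies between the numbers of observations in the two sets
$$\{|X-x'|\le\delta-\delta^2,\ g(X)-Y\le\delta\}\quad\text{and}\quad\{|X-x'|\le\delta+\delta^2,\ g(X)-Y\le\delta+e_n\}.$$
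Both numbers are binomial, with means $n\kappa_p\delta^{p+1}w(x)\{1+O(\delta^\nu+e_n/\delta)\}$. Bernstein's inequality and a union bound give
$$\sup_K|\hat w-w|=O_P\Big(\delta^\nu+e_n/\delta+\sqrt{\log n/(n\delta^{p+1})}\Big).$$

Since $0<\gamma<1/(p+2)$, both errors are $O_P(n^{-\epsilon})$ for some $\epsilon>0$. Hence $\sup_K|\hat B/B-1|=O_P(n^{-\epsilon})$ and $\hat a_n-a_n^*=o_P(1)$. The statistic $nv_p\Delta_n^{(p+2)/2}$ is $O_P(\log n)$, so replacing $B$ by $\hat B$ changes it by $o_P(1)$. The coverage statement now follows from Theorem 2(i) and the inequality $\hat g\le g$. ∎
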